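\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Testing and learning local Hamiltonians\\ without the Bohnenblust--Hille inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Escudero Guti\'errez showed that $k$-local Hamiltonians can be tolerantly tested, and learned, in normalized Frobenius norm with a number of queries that does not depend on the number of qubits. We give elementary, self-contained proofs of both theorems. The main simplification is in the learning bound $\exp(O(k^2+k\log(1/\eps)))$, whose known proofs rest on the non-commutative Bohnenblust--Hille inequality. We replace that inequality by a short gradient estimate, and we analyze the learner by computing its mean squared error.
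\end{abstract}

\section{Introduction}
This note concerns the two main theorems of Escudero Guti\'errez \cite{Esc24}, which bound the cost of recognizing a local Hamiltonian, and of reconstructing it, from the dynamics that it generates. We prove both from first principles.

Write an $n$-qubit Hamiltonian in the Pauli basis as
\[
H=\sum_{x\in\{0,1,2,3\}^n}h_x\sigma_x,\qquad h_x\in\mathbb R,
\]
and let $|x|$ count the non-zero entries of $x$. We call $H$ $k$-local if $h_x=0$ whenever $|x|>k$. Distances are measured in the norm $\norm{H}_2=(\sum_xh_x^2)^{1/2}$, and we always assume that the operator norm satisfies $\norm{H}_\infty\leq1$. A query applies $U(t)=e^{-itH}$, for a time $t>0$ of our choice, to $n$ qubits of a possibly larger system. The total evolution time is the sum of these times.

\begin{problem}[Tolerant locality testing]\label{prob:test}
Given $0\leq\eps_1<\eps_2$, decide with probability at least $1-\delta$ whether the distance from $H$ to the $k$-local Hamiltonians is at most $\eps_1$ or at least $\eps_2$, under the promise that one of these holds.
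\end{problem}

\begin{problem}[Learning]\label{prob:learn}
Given $\eps>0$ and the promise that $H$ is $k$-local, find with probability at least $1-\delta$ a $k$-local Hamiltonian $H'$ with $\norm{H-H'}_2\leq\eps$.
\end{problem}

The first theorem answered questions of Bluhm, Caro and Oufkir \cite{BCO24}. It was proved in \cite{Esc24} with exponents $8$ and $7$. Our argument gives the better exponents later obtained by Arunachalam, Dutt and Escudero Guti\'errez \cite{ADE24}.

\begin{theorem}[Locality testing]\label{thm:test}
Problem~\ref{prob:test} can be solved with $O((\eps_2-\eps_1)^{-4}\log(1/\delta))$ queries and total evolution time $O((\eps_2-\eps_1)^{-3}\log(1/\delta))$.
\end{theorem}

We use the same experiment as \cite{Esc24}. The original proof is already short, so the gain here is modest: we estimate the distance directly, and need no separate analysis of the close and far cases. More elaborate testers achieve a smaller evolution time \cite{KL25,KK26}.

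The second theorem needs a convention, because the coefficient $h_0$ of the identity only changes the global phase of $U(t)$. The learner of \cite{Esc24} estimates that phase, which requires controlled queries, whereas \cite{ADE24} takes $H$ to be traceless. We cover both settings.

\begin{theorem}[Local Hamiltonian learning]\label{thm:learn}
Suppose that $\Tr H=0$, or that queries may be controlled. Then Problem~\ref{prob:learn} can be solved with query complexity and total evolution time $\exp(O(k^2+k\log(1/\eps)))\log(1/\delta)$.
\end{theorem}

As in \cite{Esc24}, the learner first samples Pauli strings and then estimates their coefficients. Ours keeps every string that it sees. A string of probability $q$ is missed by $N$ samples with probability $(1-q)^N$, and so contributes at most $q(1-q)^N\leq1/N$ to the expected mass that is missed. It is therefore enough to know that $H$ is concentrated on \emph{some} small set of strings. We show this by bounding the gradient of the energy of a product state.

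The two earlier proofs of Theorem~\ref{thm:learn} that we know of \cite{Esc24,ADE24} follow Eskenazis and Ivanisvili \cite{EI22}. They detect the coefficients above a threshold through a uniform bound for empirical distributions, estimate them with a primitive from \cite{MO10} or with Clifford shadows, and control the rest with the non-commutative Bohnenblust--Hille inequality \cite{HCP23,VZ22}. Most of the difficulty lies in that inequality. Its short proofs \cite{VZ22,SVZ26} are reductions to the Boolean inequality of \cite{DMP19}, which combines hypercontractivity with polarization and Blei's mixed-norm inequality. The direct proof in \cite{DG26} uses decoupling, a multilinear Khintchine inequality and Blei's inequality. Of these tools we keep only product states and the fourth-moment case of hypercontractivity, whose brief proof is included.

The ingredients of our concentration bound, Claim~\ref{claim:sparse}, come from earlier work. Passing to a scalar polynomial through product states is due to Volberg and Zhang \cite[Proposition 2.2]{VZ22}. Sums of absolute derivatives of bounded polynomials were bounded in \cite{BB13,FHKL14}, and we follow the approach of the latter. On the Boolean cube, the resulting bound on the sum of the square roots of the influences is in \cite[Section 4]{DMP19}. The step from such a sum to a junta is \cite[Theorem 1.4]{ESP26}. Junta approximation of bounded polynomials goes back to \cite{DFKO07} and was used for classical learning in \cite{EIS22}. Our contribution is to observe that crude versions of these steps already give the full bound of Theorem~\ref{thm:learn}, and to give an analysis of the learner that needs nothing more.

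\section{Preliminaries}
We assume throughout that $k\geq1$, $\delta\leq1/2$ and $\eps,\eps_2\leq1$. For any operator $A$, the Euclidean norm $\norm{A}_2$ of its Pauli coefficients equals $(2^{-n}\Tr[A^\dagger A])^{1/2}$, so $\norm{A}_2\leq\norm{A}_\infty$.

Fix $t>0$ and write $U(t)=\sum_xu_x\sigma_x$. The states $\ket{\sigma_x}=(\sigma_x\otimes\Id)\ket{\mathrm{EPR}}^{\otimes n}$ form the orthonormal Bell basis. One query, applied to one half of each EPR pair, prepares
\[
\ket{u}=\sum_xu_x\ket{\sigma_x}.
\]
Measuring $\ket u$ in the Bell basis returns $x$ with probability $|u_x|^2$ \cite{MO10}. We call the outcome a \emph{sample}.

For real $\lambda$ we have $|e^{-i\lambda}-1|\leq|\lambda|$ and $|e^{-i\lambda}-1+i\lambda|\leq\lambda^2/2$. Hence $\norm{U(t)-\Id}_2\leq t$ and $\norm{U(t)-\Id+itH}_2\leq t^2/2$, and in particular
\begin{equation}\label{eq:taylor}
|u_0-1|\leq t,\qquad \Big(\sum_{x\neq0}|iu_x-th_x|^2\Big)^{1/2}\leq\frac{t^2}{2}.
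\end{equation}

The median trick of Nemirovski and Yudin \cite{NY83} lets us work only with expected errors.

\begin{fact}\label{fact:median}
Let $v$ be an unknown vector and $V$ a random vector with $\E\norm{V-v}_2\leq r$, where $r$ is known. Among $O(\log(1/\delta))$ independent copies of $V$ we can select one that, with probability at least $1-\delta$, is within $9r$ of $v$.
\end{fact}
\begin{proof}
Call a copy good if it is within $3r$ of $v$. By Markov's inequality each copy is good with probability at least $2/3$, so by Hoeffding's inequality more than half are good with probability at least $1-\delta$. Select a copy that is within $6r$ of more than half of the copies. Every good copy qualifies, and every copy that qualifies is within $6r$ of a good one.
\end{proof}

\section{Testing locality}
\begin{proof}[Proof of Theorem~\ref{thm:test}]
The distance from $H$ to the $k$-local Hamiltonians is $d=(\sum_{|x|>k}h_x^2)^{1/2}$. A sample has $|x|>k$ with probability $p=\sum_{|x|>k}|u_x|^2$, and \eqref{eq:taylor} gives $|\sqrt p-td|\leq t^2/2$. Let $\hat p$ be the frequency of this event in $N=\lceil t^{-4}\rceil$ samples. Its variance is at most $p/N$, so
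\[
\E|\sqrt{\hat p}-\sqrt p|\leq\frac{\E|\hat p-p|}{\sqrt p}\leq\frac1{\sqrt N}\leq t^2
\]
(if $p=0$, the left side is zero). Thus $\sqrt{\hat p}/t$ estimates $d$ with expected error at most $2t$. Take $t=(\eps_2-\eps_1)/40$. By Fact~\ref{fact:median}, $O(t^{-4}\log(1/\delta))$ queries of time $t$ determine $d$ to within $18t<(\eps_2-\eps_1)/2$, with probability at least $1-\delta$. Comparing the estimate with $(\eps_1+\eps_2)/2$ solves the problem.
\end{proof}

\section{Learning local Hamiltonians}
We begin with a standard consequence of Bonami's lemma \cite{Bon70}, with its usual proof \cite[Chapter 9]{OD14}. Here $s$ denotes a vector of independent uniform signs.

\begin{fact}\label{fact:bonami}
If $g(s)=\sum_{|A|\leq k}g_A\prod_{j\in A}s_j$ has real coefficients, then $(\sum_Ag_A^2)^{1/2}\leq3^k\,\E|g|$.
\end{fact}
\begin{proof}
Write $g=P+s_1Q$, where $P$ and $Q$ do not involve $s_1$. By Cauchy--Schwarz,
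\[
\E g^4=\E P^4+6\,\E P^2Q^2+\E Q^4\leq\big(\sqrt{\E P^4}+3\sqrt{\E Q^4}\big)^2.
\]
Induction on the number of variables gives $\sqrt{\E g^4}\leq\sum_A3^{|A|}g_A^2\leq3^k\,\E g^2$. By H\"older's inequality, $(\E g^2)^3\leq(\E|g|)^2\,\E g^4\leq9^k(\E|g|)^2(\E g^2)^2$. Since $\E g^2=\sum_Ag_A^2$, the fact follows.
\end{proof}

Next we show that a local Hamiltonian is concentrated on a number of strings that does not depend on $n$.

\begin{claim}\label{claim:sparse}
Let $H$ be $k$-local with $\norm H_\infty\leq1$, let $t>0$ and put $B=36^k$. There is a set $T$ of at most $m=(1+B^2/t^2)^k$ strings such that $\sum_{x\notin T}h_x^2\leq t^2$.
\end{claim}
\begin{proof}
Identify a string $x$ with the subset $\{(\ell,x_\ell):x_\ell\neq0\}$ of $[n]\times\{1,2,3\}$, which has $|x|$ elements. In real variables $z_j$ indexed by $j\in[n]\times\{1,2,3\}$, define
\[
f(z)=\Tr\Big[H\bigotimes_{\ell=1}^n\frac12\Big(\Id+\frac14\sum_{b=1}^3z_{(\ell,b)}\sigma_b\Big)\Big]=\sum_x4^{-|x|}h_x\prod_{j\in x}z_j.
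\]
If all $|z_j|\leq2$, each tensor factor is a state, as its Bloch vector has length at most $\sqrt3/2$. For such $z$ we therefore have $|f(z)|\leq1$.

Fix a sign vector $s$ and let $y_j$ be the sign of $\partial_jf(s)$. Then $\varphi(\theta)=f(s+y\sin\theta)$ is a trigonometric polynomial of degree at most $k$. It is bounded by $1$, hence so are its Fourier coefficients, and
\[
\sum_j|\partial_jf(s)|=\varphi'(0)\leq\sum_{\nu=-k}^k|\nu|=k(k+1)\leq3^k.
\]
The coefficients of $\partial_jf$ are the numbers $4^{-|x|}h_x$ with $x\ni j$. Put $w_j=(\sum_{x\ni j}h_x^2)^{1/2}$. Applying Fact~\ref{fact:bonami} to each $\partial_jf$ gives
\begin{equation}\label{eq:roots}
\sum_jw_j\leq12^k\,\E\sum_j|\partial_jf(s)|\leq B.
\end{equation}
So $J=\{j:w_j>t^2/B\}$ has at most $B^2/t^2$ elements, and $T=\{x\subseteq J:|x|\leq k\}$ has at most $(1+|J|)^k\leq m$. Every $x\notin T$ with $h_x\neq0$ contains some $j\notin J$, whence
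\[
\sum_{x\notin T}h_x^2\leq\sum_{j\notin J}w_j^2\leq\frac{t^2}{B}\sum_jw_j\leq t^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We first learn the vector $h=(h_x)_{x\neq0}$, using uncontrolled queries and no assumption on $\Tr H$. All vectors and sums below run over $x\neq0$. Set $t=\eps/45$, take $T$ and $m$ from Claim~\ref{claim:sparse}, and let $N=\lceil(m+1)/t^4\rceil$. The set $T$ is used only in the analysis.

\medskip
\textbf{First stage: collect strings.} Draw $N$ samples, and let $S$ be the set of non-zero strings that occur.

\medskip
\textbf{Second stage: estimate their coefficients.} The observable $\frac i2(\ket{\sigma_0}\bra{\sigma_x}-\ket{\sigma_x}\bra{\sigma_0})$ has eigenvalues $0,\pm\frac12$, and its mean in the state $\ket u$ is
\[
a_x=\re(i\bar u_0u_x).
\]
For each $x\in S$, measure it on $N^2$ fresh copies of $\ket u$ and let $\hat a_x$ be the average outcome. For $x\notin S$, put $\hat a_x=0$. The estimate of $h$ is $\hat a/t$.

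\medskip
\textbf{Correctness.} We have $a_x-th_x=\re[\bar u_0(iu_x-th_x)+(\bar u_0-1)th_x]$. Since $|u_0|\leq1$ and $\norm h_2\leq1$, \eqref{eq:taylor} yields
\begin{equation}\label{eq:bias}
\norm{a-th}_2\leq\tfrac32t^2.
\end{equation}
Together with Claim~\ref{claim:sparse}, this gives $(\sum_{x\notin T}a_x^2)^{1/2}\leq\frac52t^2$.

Given $S$, each of its at most $N$ strings contributes at most $1/N^2$ to the mean squared error of $\hat a$. A string is left out of $S$ with probability $(1-|u_x|^2)^N$, and then it contributes $a_x^2$. For $x\in T$ we use $a_x^2\leq|u_x|^2$ and the bound $q(1-q)^N\leq1/N$ for $q\in[0,1]$. This gives
\[
\E\norm{\hat a-a}_2^2\leq\frac1N+\sum_xa_x^2(1-|u_x|^2)^N\leq\frac{1+m}N+\sum_{x\notin T}a_x^2\leq9t^4.
\]
By \eqref{eq:bias}, it follows that $\E\norm{\hat a/t-h}_2\leq3t+\frac32t\leq5t$. After $O(\log(1/\delta))$ independent runs, Fact~\ref{fact:median} provides, with probability at least $1-\delta$, a real vector within $45t=\eps$ of $h$. Deleting its entries with $|x|>k$ can only reduce the error. If $\Tr H=0$, the result is the coefficient vector of the required $H'$.

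\medskip
\textbf{Queries and evolution time.} One run makes at most $N+N^3$ queries, each of time $t\leq1$, and $\log N=O(k^2+k\log(1/\eps))$. This gives the stated bounds.

\medskip
\textbf{Controlled queries.} The controlled version of $U(t)$ is the evolution operator of $\frac12(\Id-\sigma_3)\otimes H$. This Hamiltonian is $(k+1)$-local, has norm at most $1$, and has coefficient $-h_x/2$ on $\sigma_3\otimes\sigma_x$ for every $x$, including $x=0$. Learning its non-identity coefficients to within $\eps/2$, as above, determines all of $H$ to within $\eps$ at the same asymptotic cost.
\end{proof}

\begin{remark}
We did not need the Bohnenblust--Hille inequality, but it also follows from \eqref{eq:roots}, by a rearrangement in the spirit of Fournier \cite{Fou87}. Number the variables so that $w_1\geq w_2\geq\cdots$, which gives $jw_j\leq B$. At most $j^{k-1}$ strings with $|x|\leq k$ have $j$ as their largest element, and their squared coefficients sum to at most $w_j^2$. For $p=2k/(k+1)$, H\"older's inequality on each of these groups gives
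\[
\sum_{x\neq0}|h_x|^p\leq\sum_jj^{(k-1)(1-p/2)}w_j^p=\sum_jw_j(jw_j)^{p-1}\leq B^p.
\]
\end{remark}

\end{document}
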